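\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{{\rm var}}
\newcommand{\finis}{\hfill $\Box$}

\begin{document}

\centerline{\Large The Lasso with an arbitrary Gram matrix:}
\centerline{\Large universality, and how much noise can help}

\vskip .1in
\centerline{Claude. Autonomous unpublished manuscript}

{\bf Abstract} We study the prediction error of the Lasso for arbitrary Gram matrix,
coefficients and tuning parameter. For sub-Gaussian random design we show that the error is
asymptotically that of a Gaussian model with the population Gram matrix, provided it stays below
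the noise variance by a power of $\log p$. The laws of the design and of the noise play no further
role, and no compatibility, eigenvalue, sparsity or betamin condition is needed. We also show that
the risk in the Gaussian model is always at least the error of the noiseless Lasso divided by
$25\log(ep)$. The logarithm cannot be removed. There is a normalized design with two active variables
where Gaussian noise reduces the prediction error by a factor of order $\log p$, and one where
random signs turn the slow rate into the fast rate.

\section{Introduction}

Let $\Sigma$ be a positive semi-definite $p\times p$ matrix, $\beta^0\in\R^p$ and $\lambda>0$.
Write $\|v\|_\Sigma^2:=v^T\Sigma v$, and for $\xi$ in the range of $\Sigma$ put
$$ Q(\beta;\xi):=2\xi^T(\beta-\beta^0)-\|\beta-\beta^0\|_\Sigma^2-2\lambda\|\beta\|_1 . $$
If $\Sigma=X^TX$, $\xi=X^T\epsilon$ and $Y=X\beta^0+\epsilon$, maximizing $Q$ is the same as
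minimizing the Lasso criterion $\|Y-X\beta\|_2^2+2\lambda\|\beta\|_1$. A maximizer $\beta^*$ for
$\xi=0$ is the {\it noiseless Lasso}. We call a maximizer $\beta^G$ for
$\xi\sim{\cal N}(0,\sigma^2\Sigma)$ the {\it Gaussian Lasso} at noise level $\sigma$. Its risk is
$$ r^2(\Sigma,\sigma):=\EE\|\beta^G-\beta^0\|_\Sigma^2 ,$$
so that $r(\Sigma,0)=\|\beta^*-\beta^0\|_\Sigma$.

\citet{vdG2017} solves the noiseless problem for a series of designs and finds the compatibility
constant in the exact answers. Two steps are needed to turn such a computation into a statement
about data. The random Gram matrix has to be replaced by its population version, and the noise has
to be removed. That paper and its sequel \citep{vdG2018} take these steps when $\lambda$ dominates
the noise and the largest eigenvalue of $\Sigma$ is $o(\log p)$. For random design they need in
addition a small $\ell_1$-error, or Gaussian rows and a growth condition on the compatibility
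constants. For other designs, \citet{vdG2017} appeals to the expectation that noise does not improve
the Lasso.

We examine both steps for all $\Sigma$, $\beta^0$ and $\lambda$. The first one loses nothing.
Theorem \ref{main.theorem}, our main result, says that the Lasso $\hat\beta$ based on $n$
sub-Gaussian rows with covariance $\Sigma$ and noise of variance $\sigma^2$ has
$$ \|\hat\beta-\beta^0\|_\Sigma^2=(1+o_\PP(1))\,r^2(\Sigma,\sigma/\sqrt n) $$
whenever the risk on the right is of larger order than $\sigma^2/n$ and of smaller order than
$\sigma^2/\log^{12}(ep)$. The covariates may be dependent, $\Sigma$ may be singular, the compatibility
constant may vanish and $\lambda$ may be too small to dominate the noise. The second step can lose
a logarithm, and no more than that. We always have
$$ r^2(\Sigma,\sigma)\ge {r^2(\Sigma,0)\over 25\log(ep)} ,$$
and this is attained up to the constant, with two active variables and the usual tuning parameter.

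Exact descriptions of the error for random design are known when $n$ is proportional to $p$. See
\citet{BM2012} and \citet{CMW2023} for Gaussian rows with well-conditioned $\Sigma$, and
\citet{HS2023} and \citet{LS2024} for independent entries or independent blocks of entries.
The general universality theorem of \citet{MS2022} assumes that the relevant one-dimensional
projections of a row are nearly Gaussian. In the sparse regime, \citet{MP2026} obtain universality
for linearly dependent covariates and fixed $\lambda$, under an eigenvalue condition and a form of the
irrepresentable condition. Theorem \ref{main.theorem} needs none of these assumptions, but it does not
cover errors of the order of $\sigma^2$. For general fixed design, \citet{Bellec2018} and
\citet{vdG2018} give lower bounds in terms of compatibility constants when the active coefficients
are large. The latter paper closes by asking what happens without betamin conditions and without
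sparsity. Corollary \ref{lower.corollary} gives a lower bound that requires neither.

\subsection{Notation}

Throughout, $L:=\log(ep)$. The number of non-zero entries of $\beta$ is $\|\beta\|_0$. For
$S\subset\{1,\ldots,p\}$ let $V_S$ be the space spanned by $\beta^0$ and the vectors supported on $S$,
and let ${\cal V}_k$ be the union of the $V_S$ with $|S|\le k$. A function $\psi$ on $\R^p$ is called
$1$-Lipschitz if $|\psi(\beta)-\psi(\beta')|\le\|\beta-\beta'\|_\Sigma$. The letter $C$ stands for
universal constants that may change from line to line, and $a\ll b$ means $a=o(b)$. Following
\citet{vdG2017}, a design is {\it fair} if its columns have length one and no two are proportional.

\subsection{Organization of the paper}

Section \ref{noise.section} bounds the effect of lowering the noise level, and Section
\ref{example.section} presents a design for which the bound is attained. Section \ref{gram.section}
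compares two fixed Gram matrices. Section \ref{random.section} treats random design. All proofs are
collected in Section \ref{proofs.section}.

\section{Lowering the noise level}\label{noise.section}

\begin{theorem}\label{noise.theorem} Let $\sigma>0$ and $0\le\sigma'\le\sigma$. Then
$$ r^2(\Sigma,\sigma')\le 25L\,r^2(\Sigma,\sigma) $$
and
\begin{equation}\label{modulus.equation}
|r(\Sigma,\sigma')-r(\Sigma,\sigma)|\le\sqrt{1-\sigma'/\sigma}\,
\Bigl(4\sqrt L\,r(\Sigma,\sigma)\vee\sigma\Bigr).
\end{equation}
\end{theorem}

The largest eigenvalue enters \citet{vdG2017} through a bound for the number of selected variables.
We use the following substitute. The idea of bounding this number by Stein's formula is due to
\citet{CLC2021} and \citet{BZ2021}, who apply it under conditions on the design.

\begin{lemma}\label{df.lemma} Let $\xi\sim{\cal N}(0,\sigma^2\Sigma)$ and let $\hat s$ be the smallest
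value of $\|\beta\|_0$ among the maximizers of $Q(\cdot;\xi)$. Then
$\EE\,\xi^T(\beta^G-\beta^0)=\sigma^2\EE\hat s$. If $\EE\hat s\ge1/2$, then
$$ \sigma^2\EE\hat s\le16L\,r^2(\Sigma,\sigma). $$
\end{lemma}

\section{A fair design where noise helps}\label{example.section}

Let $n=N+2$ and $p=2N+1$, and call the coordinate vectors of $\R^n$ $e_0,e_*,e_1,\ldots,e_N$.
Given $0<\theta<1$ and $a\ge3\lambda$, set $c:=\sqrt{1-\theta^2}$ and $\delta^2:=(1-c)\lambda/a$.
The columns of the design are
$$ X_{2j-1}:=ce_0+\theta e_j,\quad X_{2j}:=ce_0-\theta e_j\quad(j=1,\ldots,N),\qquad
X_p:=\sqrt{1-\delta^2}\,e_0+\delta e_* .$$
This design is fair. We take $\beta_1^0=\beta_2^0=a/(2c)$ and all other coefficients zero, so that
$X\beta^0=ae_0$.

One may think of $X_1,\ldots,X_{2N}$ as crude proxies for $e_0$ and of $X_p$ as an accurate one.
Without noise the Lasso uses only $X_p$, which is the cheapest in $\ell_1$-norm, and makes an error of
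about $a\delta$ in the direction $e_*$. Noise makes many of the crude proxies attractive. The Lasso then
averages those, and the average is closer to $ae_0$.

\begin{theorem}\label{gauss-example.theorem} Fix $A\ge1$ and let $\lambda=A\sigma\sqrt{\log p}$.
There is a constant $C_A$ such that for all large $N$ one can choose $\theta$ and $a$ with
$$ r^2(X^TX,\sigma)\le{C_A\sigma^2\sqrt p\over L^{3/2}},\qquad
r^2(X^TX,\sigma')\ge{\sigma^2\sqrt p\over C_AL^{1/2}}\quad\mbox{for all }0\le\sigma'\le\sigma/C_A .$$
\end{theorem}

So the factor $L$ in Theorem \ref{noise.theorem} is of the right order. It already appears when the
noise level is divided by a constant. The Gaussian assumption in that theorem cannot be relaxed to a
sub-Gaussian one, as the next result shows.

\begin{theorem}\label{sign-example.theorem} Let $1\le\lambda/\sigma\le\sqrt N/2$. One can choose
$\theta$ and $a$ such that
$$ \|X(\beta^*-\beta^0)\|_2^2\ge\lambda\sigma\sqrt N/5 ,$$
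while for every $\epsilon\in\{-\sigma,\sigma\}^n$ the Lasso $\hat\beta$ based on
$Y=X\beta^0+\epsilon$ has
$$ \|X(\hat\beta-\beta^0)\|_2^2\le8\lambda^2 .$$
\end{theorem}

{\bf Asymptotics} Take $\sigma=1/\sqrt n$ and $\lambda\asymp\sqrt{\log p/n}$. The noiseless error is
then at least of the slow order $\sqrt{\log p/n}$, and the error with random signs is
${\cal O}(\log p/n)$.

\section{Changing the Gram matrix}\label{gram.section}

The compatibility constant is a minimum over vectors that need not be sparse. The risk of the Gaussian
Lasso is nevertheless determined by the action of $\Sigma$ on sparse vectors and on $\beta^0$.

\begin{theorem}\label{gram.theorem} Let $t\ge\sigma>0$, $k\ge320Lt^2/\sigma^2$ and $0\le\eta\le1/2$.
Let $\Sigma'$ be positive semi-definite with
$$ |v^T(\Sigma'-\Sigma)v|\le\eta\,v^T\Sigma v\quad\mbox{for all }v\in{\cal V}_k .$$
Then
$$ \Bigl(r(\Sigma',\sigma)\wedge t-r(\Sigma,\sigma)\wedge t\Bigr)^2\le C(\eta Lt^2+\sigma t). $$
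\end{theorem}

{\bf Asymptotics} Taking $t=2r(\Sigma,\sigma)\gg\sigma$, we see that the ratio of the two risks
tends to one if $\eta L\to0$. This condition cannot be weakened. For $\Sigma=I$,
$\Sigma'=(1+\eta)I$, $\beta^0=0$ and $\lambda=\sigma\sqrt{\log p}$ both estimators are soft
thresholding rules, and the ratio is $(1+o(1))(1+\eta)^{3/2}p^{\eta/(2+2\eta)}$.

\section{Random design}\label{random.section}

Now let $Y=X\beta^0+\epsilon$, where the $n\times p$ matrix $X$ is random. Put $\hat\Sigma:=X^TX/n$ and
let $\hat\beta$ be any minimizer of
$$ \|Y-X\beta\|_2^2/n+2\lambda\|\beta\|_1 .$$
We let $n\to\infty$. Everything may depend on $n$, except the constant $B$ below.

\begin{condition}\label{random.condition} The rows $x_1,\ldots,x_n$ of $X$ are independent with mean
zero and covariance matrix $\Sigma$, and $\EE\exp[x_i^Tv]\le\exp[B\|v\|_\Sigma^2/2]$ for all $v$.
The vector $\epsilon$ is independent of $X$, and
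$$ {1\over n}\sum_{i=1}^n\epsilon_i^2=\sigma^2\bigl(1+o_\PP(1/L)\bigr),\qquad
{1\over n}\sum_{i=1}^n\epsilon_i^4={\cal O}_\PP(\sigma^4). $$
\end{condition}

The noise may thus be deterministic. For $n\gg L^2$ it may also be i.i.d.\ with mean zero, variance
$\sigma^2$ and bounded kurtosis.

\begin{theorem}\label{main.theorem} Assume Condition \ref{random.condition}. Let $\beta^G$ be the
Gaussian Lasso for $\Sigma$ at noise level $\sigma/\sqrt n$, and $r:=r(\Sigma,\sigma/\sqrt n)$.
Let $t$ be any sequence with
$$ \sigma/\sqrt n\ll t\ll\sigma/L^6 .$$
(i) If $r\le t$, then for every sequence of $1$-Lipschitz functions $\psi$
$$ \psi(\hat\beta)=\EE\psi(\beta^G)+o_\PP(t), $$
and
$$ \|\hat\beta-\beta^0\|_\Sigma=r+o_\PP(t),\qquad\|\hat\beta-\beta^0\|_{\hat\Sigma}=r+o_\PP(t). $$
(ii) Whatever the size of $r$,
$$ \|\hat\beta-\beta^0\|_{\hat\Sigma}\wedge t=r\wedge t+o_\PP(t). $$
\end{theorem}

When $r$ itself lies in the permitted range one may take $t=r$. For $\Sigma=I$, for example, the squared
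error is then asymptotically the sum of the $p$ soft thresholding risks, for any isotropic sub-Gaussian
design. Note also the contrast with Section \ref{example.section}: for fixed design the law of the noise
can change the rate, whereas here it does not even change the constant.

The two corollaries below return to the noiseless Lasso $\beta^*$ for the population matrix $\Sigma$.
We write $r_*:=\|\beta^*-\beta^0\|_\Sigma$.

\begin{corollary}\label{lower.corollary} Assume Condition \ref{random.condition} and
$\sigma\sqrt{L/n}\ll r_*\ll\sigma/L^6$. Then
$$ \|\hat\beta-\beta^0\|_{\hat\Sigma}^2\ge(1-o_\PP(1)){r_*^2\over25L} .$$
There are examples with Gaussian rows, Gaussian noise and $n=p$ where the left-hand side is
${\cal O}_\PP(r_*^2/L)$.
\end{corollary}

\begin{corollary}\label{bias.corollary} Assume Condition \ref{random.condition} and
$\sigma/\sqrt n\ll r_*\ll\sigma/L^6$. Suppose that $\max_j\Sigma_{j,j}\le1$, that
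$\lambda\ge2\sigma\sqrt{2\log(16p)/n}$, and that the largest eigenvalue satisfies
$\Lambda_{\max}(\Sigma)\ll n\lambda^2/\sigma^2$. Then $\|\hat\beta-\beta^*\|_\Sigma=o_\PP(r_*)$.
\end{corollary}

Corollary \ref{bias.corollary} says that the ``bias'' dominates. Compared with Corollary 4.1 in
\citet{vdG2018}, Gaussianity and the condition on compatibility constants have been replaced by a
condition on the size of $r_*$ alone.

In Theorem \ref{main.theorem} the noise need not be Gaussian, so Lemma \ref{df.lemma} gives no
information on the sparsity of $\hat\beta$. The usual way to pass to sparse vectors is Maurey's sampling
argument \citep{RZ2013,Oliveira2016}. Its error is proportional to an $\ell_1$-norm, which we cannot
control without compatibility. The next lemma has a local Gaussian width in place of this norm.

\begin{lemma}\label{sparse.lemma} Let $b>0$, $0<\zeta<t$ and
$$ T(u):=\{\beta:\ \|\beta-\beta^0\|_\Sigma\le u,\ \|\beta\|_1\le b\}. $$
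Suppose $T(3t)$ is not empty. Put $w:=\EE\sup_{\beta\in T(4t)}\gamma^T(\beta-\beta^0)$, where
$\gamma\sim{\cal N}(0,\Sigma)$, and let $k\ge Cw^2/\zeta^2$ be a positive integer. Then every
$\beta\in T(3t)$ is a convex combination of vectors $\beta'$ with
\begin{equation}\label{sparse.equation}
\|\beta'\|_0\le k+1,\qquad\|\beta'\|_1=\|\beta\|_1,\qquad\|\beta'-\beta\|_\Sigma\le\zeta .
\end{equation}
\end{lemma}

Section \ref{noise.section} allows us to bound $w$ in terms of the risk, for a value of $b$ that
localizes the Lasso.

\begin{remark} We do not claim that the power $L^6$ is optimal. For i.i.d.\ Gaussian noise, part (ii)
holds for $t\ll\sigma/L^2$. To see this, condition on $X$ and use Theorem \ref{gram.theorem} with
$\Sigma'=\hat\Sigma$, where $\eta={\cal O}_\PP(Lt/\sigma)$ by (\ref{covariance.equation}) below. Some
upper bound on $t$ is necessary. For Gaussian rows and noise, $\Sigma=I$, $p=n/2$ and $\lambda$ close to
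zero, $\|\hat\beta-\beta^0\|_\Sigma^2$ is close to $\sigma^2$ while $r^2$ is close to $\sigma^2/2$.
\end{remark}

\section{Proofs}\label{proofs.section}

\subsection{Preliminaries}

Until Subsection \ref{random-proofs.section} we represent $\Sigma=X^TX$ with $X$ fixed, and
$\xi=X^T\epsilon$. We let $\hat\beta$ be a maximizer of $Q(\cdot;\xi)$ and write
$h:=X(\hat\beta-\beta^0)$.

By the KKT conditions, $Y-X\hat\beta$ is the projection of $Y$ on the convex set
$K_\lambda:=\{u:\|X^Tu\|_\infty\le\lambda\}$. Hence $h$ is unique,
$\|X\hat\beta\|_2={\rm dist}(Y,K_\lambda)$, and the errors for two noise vectors satisfy
\begin{equation}\label{firm.equation}
\|h-h'\|_2^2\le(\epsilon-\epsilon')^T(h-h') .
\end{equation}
In particular $\|h-h'\|_2\le\|\epsilon-\epsilon'\|_2$. The KKT conditions also give
\begin{equation}\label{concave.equation}
Q(\beta;\xi)\le\max Q(\cdot;\xi)-\|\beta-\hat\beta\|_\Sigma^2\quad\mbox{for all }\beta .
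\end{equation}

Let now $\epsilon\sim{\cal N}(0,\sigma^2I)$ and $r=r(\Sigma,\sigma)$. The gradient of $\max Q$ with
respect to $\epsilon$ is $2h$. The Gaussian Poincar\'e inequality therefore yields, for
$1$-Lipschitz $\psi$,
\begin{equation}\label{poincare.equation}
\var(\psi(\beta^G))\le\sigma^2,\qquad\EE(\|h\|_2-r)^2\le2\sigma^2,\qquad\var(\max Q)\le4\sigma^2r^2 .
\end{equation}
For the middle bound, note that the left-hand side is $2r(r-\EE\|h\|_2)\le2\,\var(\|h\|_2)$.

Let $P_S$ be the projection on $XV_S$, a space of dimension at most $|S|+1$. We have
$\EE\exp[\|P_S\epsilon\|_2^2/(4\sigma^2)]\le2^{(|S|+1)/2}$ and
$\sum_S2^{(|S|+1)/2}e^{-|S|L}\le\sqrt2\exp[\sqrt2/e]\le e$. By Jensen's inequality
\begin{equation}\label{chi.equation}
\EE\max_S\Bigl(\|P_S\epsilon\|_2^2/\sigma^2-4|S|L\Bigr)\le4 .
\end{equation}

The next lemma is a form of a classical monotonicity property of proximal maps.

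\begin{lemma}\label{path.lemma} For $0<u\le1$ replace $(\beta^0,\lambda)$ by $(0,\lambda/u)$, and for
$1\le u\le2$ by $((u-1)\beta^0,\lambda)$. For every $X$ and $\epsilon$, the error $\|h\|_2$ is continuous
and non-decreasing in $u$, and tends to zero as $u\downarrow0$. The same is true for $r(\Sigma,\sigma)$.
\end{lemma}

{\bf Proof of Lemma \ref{path.lemma}.} For $u\le1$ the error is ${\rm dist}(\epsilon,K_{\lambda/u})$,
and $K_\lambda$ is a convex neighbourhood of zero. For $u\ge1$ continuity holds because the fit is a
continuous function of $Y$. Write $h_a$ for the error at $u=1+a$, $0<a\le1$, and
$$ F(v):=\lambda\inf\{\|\beta\|_1:\ X\beta=X\beta^0+v\}-\epsilon^Tv .$$
This function is convex, and $h_a/a$ minimizes $a\|v\|_2^2/2+F(v)$. So $-h_a\in\partial F(h_a/a)$.
Monotonicity of $\partial F$ gives $(h_a-h_b)^T(h_a/a-h_b/b)\le0$, and by the Cauchy-Schwarz inequality
$$ \bigl(\|h_a\|_2-\|h_b\|_2\bigr)\bigl(\|h_a\|_2/a-\|h_b\|_2/b\bigr)\le0 .$$
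For $a<b$ this excludes $\|h_a\|_2>\|h_b\|_2$. The claim for the risk follows by dominated convergence.
\finis

\subsection{Proofs for Section \ref{noise.section}}

{\bf Proof of Lemma \ref{df.lemma}.} By Theorem 2 in \citet{TT2012}, for any design
$\EE\,\epsilon^TX\hat\beta=\sigma^2\EE\,{\rm rank}(X_S)$, where $S$ is the active set of any Lasso
solution. A solution with smallest support has linearly independent active columns. Otherwise one could
move along a null vector of these columns, which by optimality leaves the $\ell_1$-norm unchanged, until
a coefficient vanishes. This gives the first claim.

For this solution $h=P_Sh$ and $|S|=\hat s$. By the Cauchy-Schwarz inequality and (\ref{chi.equation}),
$$ \sigma^2\EE\hat s=\EE\,\epsilon^Th\le\sigma\,r(\Sigma,\sigma)\sqrt{4L\EE\hat s+4} .$$
If $\EE\hat s\ge1/2$, the expression under the root is at most $16L\EE\hat s$. \finis

{\bf Proof of Theorem \ref{noise.theorem}.} Let $\epsilon':=(\sigma'/\sigma)\epsilon$, and write $r$,
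$r'$ for the two root risks. Lemma \ref{df.lemma} shows that $\EE\,\epsilon^Th'\ge0$ (for $\sigma'=0$
the vector $h'$ is not random). So (\ref{firm.equation}) gives
$$ (r-r')^2\le\EE\|h-h'\|_2^2\le(1-\sigma'/\sigma)\,\sigma^2\EE\hat s ,$$
and (\ref{modulus.equation}) follows from Lemma \ref{df.lemma}. If $\EE\hat s\ge1/2$ we also get
$r'\le(1+4\sqrt L)r\le5\sqrt L\,r$.

Suppose $\EE\hat s<1/2$. Then $X\hat\beta=0$ with probability at least $1/2$, so
$\|X\beta^0\|_2\le\sqrt2\,r$. The quantity $\EE\,{\rm dist}^2(X\beta^0+a\epsilon,K_\lambda)$ is convex
and even in $a$. Hence $\EE\|X\hat\beta\|_2^2$ does not decrease with the noise level. Two applications of
the triangle inequality give $r'\le r+2\|X\beta^0\|_2\le5r$. \finis

\subsection{Proofs for Section \ref{example.section}}

We index the entries of the noise as $\epsilon_0,\epsilon_*,\epsilon_1,\ldots,\epsilon_N$ and put
$$ m(x):=\sum_{j=1}^N(|\epsilon_j|-x)_+,\qquad q(x):=\sum_{j=1}^N(|\epsilon_j|-x)_+^2 .$$

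\begin{lemma}\label{regimes.lemma} Suppose $\epsilon_0=\epsilon_*=0$.\\
(a) If $\theta\max_j|\epsilon_j|\le(1-c)^2\lambda$, then $\|h\|_2^2=\lambda^2+(1-c)\lambda a$.\\
(b) Let $x_-<x_+$ satisfy $(1-c)\lambda\le\theta x_-$ and $\theta x_+\le\lambda$. If
$cm(x_-)\ge\theta a$ and $cm(x_+)\le\theta a/2$, then $\|h\|_2^2\le\lambda^2+q(x_-)$.
\end{lemma}

{\bf Proof of Lemma \ref{regimes.lemma}.} In both cases we check the KKT conditions for the residual
$u=Y-X\hat\beta$.

(a) Let $c':=\sqrt{1-\delta^2}$. Give $X_p$ the coefficient $c'a-\lambda$, which is positive because
$a\ge3\lambda$ and $\delta^2\le1/3$. Give all other columns coefficient zero. Then $X_p^Tu=\lambda$ and
$0\le u_0=\delta^2a+c'\lambda\le(2-c)\lambda$. For $j<p$,
$$ |X_j^Tu|\le c(2-c)\lambda+(1-c)^2\lambda=\lambda .$$
So this is a solution, and its squared error is $\lambda^2+\delta^2a^2$.

(b) For $x\in[x_-,x_+]$ the number $u_0(x):=(\lambda-\theta x)/c$ lies in $[0,\lambda]$. The continuous
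function $cm(x)/\theta+u_0(x)$ is at least $a$ at $x_-$ and at most $a/2+\lambda<a$ at $x_+$. Choose $x$
where it equals $a$. Give the column $ce_0+\theta\,{\rm sign}(\epsilon_j)e_j$ the coefficient
$(|\epsilon_j|-x)_+/\theta$, for $j=1,\ldots,N$, and all other columns coefficient zero. Then
$u_0=u_0(x)$, $u_*=0$, and $u_j$ is $\epsilon_j$ truncated at $\pm x$. The inner product of $u$ with each
active column is $cu_0+\theta x=\lambda$. With every other column it is at most $\lambda$ in absolute
value. The squared error is $u_0^2+q(x)$. \finis

By (\ref{firm.equation}), restoring $\epsilon_0$ and $\epsilon_*$ changes $\|h\|_2$ by at most
$(\epsilon_0^2+\epsilon_*^2)^{1/2}$. In the next two proofs we scale to $\sigma=1$ and use that
$\theta^2/2\le1-c\le\theta^2$.

{\bf Proof of Theorem \ref{gauss-example.theorem}.} Constants may depend on $A$. Let
$$ \tau:=\sqrt{\log N},\qquad x_\pm:=\tau\pm1/\tau,\qquad\theta:=1/(2A),\qquad a:=c\,\EE m(\tau)/\theta .$$
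With $\varphi$ the standard normal density, $\EE m(x)\sim2N\varphi(x)/x^2$ and
$\EE q(x)\sim4N\varphi(x)/x^3$ as $x\to\infty$. Thus
$$ a\asymp\sqrt N/\tau^2,\qquad\EE m(x_\pm)/\EE m(\tau)\to e^{\mp1},\qquad
\var(m(x_\pm))\le\EE q(x_\pm)\asymp\sqrt N/\tau^3 .$$
For large $N$ we have $a\ge3\lambda$, $(1-c)\lambda\le\theta\sqrt{\log p}/2\le\theta x_-$ and
$\theta x_+\le\lambda$. By Chebyshev's inequality the remaining conditions of Lemma
\ref{regimes.lemma}(b) hold with probability tending to one. By Markov's inequality for $q(x_-)$, it
follows that $\|h\|_2^2$ is at most a constant times $\sqrt N/\tau^3$ with probability at least $1/2$.
Now (\ref{poincare.equation}) gives the upper bound for the risk.

At a noise level $\sigma'\le(1-c)^2A^2$ we have $\max_j|\epsilon_j|\le2\sigma'\sqrt{\log p}$ with
probability tending to one, and then Lemma \ref{regimes.lemma}(a) applies. Since
$(1-c)\lambda a\asymp\sqrt N/\tau$, the lower bound follows. \finis

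{\bf Proof of Theorem \ref{sign-example.theorem}.} Take $\theta:=1/(2\lambda)$,
$a:=c\lambda\sqrt N/\theta$, $x_-:=1-\lambda/\sqrt N\ge1/2$ and $x_+:=1$. Then $c\ge\sqrt3/2$,
$a\ge3\lambda$ and $(1-c)\lambda\le\theta/2$. Moreover $m(x_-)=\lambda\sqrt N$, $m(x_+)=0$ and
$q(x_-)=\lambda^2$. Lemma \ref{regimes.lemma}(b) gives $\|h\|_2\le\sqrt2\lambda+\sqrt2\le\sqrt8\lambda$.
By part (a), the noiseless error is at least $(1-c)\lambda a\ge c\lambda\sqrt N/4\ge\lambda\sqrt N/5$.
\finis

\subsection{Proof of the theorem in Section \ref{gram.section}}

We use the Sudakov-Fernique inequality in the following form \citep[Theorem 2.2.3]{AT2007}. If two
separable Gaussian processes have the same mean function, and all increments of the first have variance
at most that of the second, then the expected supremum of the first is at most that of the second.

{\bf Proof of Theorem \ref{gram.theorem}.} Write $r$, $r'$ for the two root risks and $Q$, $Q'$ for the
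two criteria, with Gaussian vectors $\xi$, $\xi'$. Suppose first that $r\vee r'\le t$. Let
$j:=\lfloor160Lt^2/\sigma^2\rfloor$ and
$$ U:=\bigl\{\beta:\ \|\beta\|_0\le j,\ \bigl|\|\beta-\beta^0\|_\Sigma-r\bigr|\le5\sigma\bigr\} .$$
Define $U'$ in the same way from $\Sigma'$ and $r'$. By Lemma \ref{df.lemma}, (\ref{poincare.equation})
and Markov's inequality, $U$ contains a maximizer of $Q$ with probability at least $0.8$. The same holds
for $U'$ and $Q'$.

On $U\cup U'$ both $\|\beta-\beta^0\|_\Sigma$ and $\|\beta-\beta^0\|_{\Sigma'}$ are at most $9t$, and they
differ by at most $9\eta t$. So the $\|\cdot\|_\Sigma$-distance between $U$ and $U'$ is at least
$$ g:=\bigl(|r-r'|-10\sigma-9\eta t\bigr)_+ .$$
By (\ref{concave.equation}), $\sup_UQ-\sup_{U'}Q\ge g^2$ with probability at least $0.8$. This
difference is a $36t$-Lipschitz function of $\epsilon$, so its standard deviation is at most $36\sigma t$.
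Chebyshev's inequality, and the same reasoning for $Q'$, give
\begin{equation}\label{two.equation}
\EE\sup_UQ-\EE\sup_{U'}Q\ge g^2-72\sigma t,\qquad\EE\sup_{U'}Q'-\EE\sup_UQ'\ge-72\sigma t .
\end{equation}

Let $W$ be $U$ or $U'$. As $2j\le k$, the variances of the increments of $\xi'^T(\beta-\beta^0)$ on $W$
lie between those of $\sqrt{1-\eta}\,\xi^T(\beta-\beta^0)$ and $\sqrt{1+\eta}\,\xi^T(\beta-\beta^0)$. The
quadratic parts of $Q$ and $Q'$ differ on $W$ by at most $81\eta t^2$. By the Sudakov-Fernique inequality
and (\ref{chi.equation}),
\begin{eqnarray*}
\Bigl|\EE\sup_WQ'-\EE\sup_WQ\Bigr|&\le&2\eta\,\EE\sup_W|\xi^T(\beta-\beta^0)|+81\eta t^2\\
&\le&18\eta t\sigma\sqrt{4jL+4}+81\eta t^2\ \le\ C\eta Lt^2 .
\end{eqnarray*}
Adding the inequalities in (\ref{two.equation}) yields $g^2\le144\sigma t+C\eta Lt^2$. This proves the
claim, because $\sigma\le t$.

If $r\vee r'>t$, use Lemma \ref{path.lemma} to find $u$ at which the larger of the two root risks equals
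$t$. The hypothesis on $\Sigma'-\Sigma$ remains true at $u$. So the smaller root risk at $u$ is at least
$t-\{C(\eta Lt^2+\sigma t)\}^{1/2}$, and by monotonicity so is $r\wedge r'$. \finis

\subsection{Proofs for Section \ref{random.section}}\label{random-proofs.section}

We need two results from \citet{Vershynin2018}. The first is the $M^*$ bound (Theorem 9.4.2 there). If
$D\subset\R^p$ is bounded, $G$ is a standard Gaussian $k\times p$ matrix and $z\sim{\cal N}(0,I)$, then
$$ \EE\,{\rm diam}(D\cap\ker G)\le C\,\EE\sup_{v\in D}z^Tv/\sqrt k .$$
The second concerns sample covariances (Theorem 4.6.1 there). Under Condition \ref{random.condition}, on a
fixed space of dimension $d$ we have, with probability at least $1-2e^{-x}$,
$$ |v^T(\hat\Sigma-\Sigma)v|\le C_B\Bigl(\sqrt{(d+x)/n}+(d+x)/n\Bigr)\|v\|_\Sigma^2
\quad\mbox{for all }v .$$
A union bound over supports shows that for $k\ge1$ and $kL\le n$
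\begin{equation}\label{covariance.equation}
\sup\bigl\{|v^T(\hat\Sigma-\Sigma)v|:\ v\in{\cal V}_k,\ \|v\|_\Sigma\le1\bigr\}
={\cal O}_\PP\bigl(\sqrt{kL/n}\bigr).
\end{equation}

{\bf Proof of Lemma \ref{sparse.lemma}.} Apply the $M^*$ bound to $D:=\Sigma^{1/2}(T(4t)-T(4t))$, which
contains zero and has Gaussian width $2w$. We obtain a $k\times p$ matrix $\Gamma=G\Sigma^{1/2}$ such that
$$ \beta,\beta'\in T(4t),\ \ \Gamma\beta'=\Gamma\beta\quad\Longrightarrow\quad
\|\beta'-\beta\|_\Sigma\le\zeta .$$
Fix $\beta\in T(3t)$. Consider the set of all $\beta'$ that vanish where $\beta$ does and satisfy
$$ \beta_j'\beta_j\ge0\ \mbox{ for all }j,\qquad\|\beta'\|_1=\|\beta\|_1,\qquad\Gamma\beta'=\Gamma\beta .$$
It is a polytope containing $\beta$, cut out of an orthant by $k+1$ linear equations. Its vertices
therefore have at most $k+1$ non-zero entries. Suppose one of its points were at distance more than
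$\zeta$ from $\beta$. Then the connecting segment would contain a point whose distance to $\beta$ lies in
$(\zeta,t]$. That point belongs to $T(4t)$, contradicting the choice of $\Gamma$. So all vertices satisfy
(\ref{sparse.equation}). \finis

The next lemma applies Lindeberg's method to a smoothed maximum, as in \citet{Chatterjee2005}. Whole rows
are exchanged, so no independence within a row is needed.

\begin{lemma}\label{lindeberg.lemma} Let the rows be as in Condition \ref{random.condition} and let
$\epsilon$ be fixed with $\|\epsilon\|_2^2=n\sigma^2$. Put $\hat\xi:=X^T\epsilon/n$ and let
$\xi\sim{\cal N}(0,\sigma^2\Sigma/n)$. Let $H$ be a finite set of vectors with $\|v\|_\Sigma\le4t$, let
$f$ be a real function on $H$, let $\kappa>0$, and define
$$ F(y):={1\over\kappa}\log\sum_{v\in H}\exp\bigl[\kappa(y^Tv-f(v))\bigr],\qquad
\alpha_i:={4\kappa t|\epsilon_i|\over n}. $$
Then
$$ |\EE F(\hat\xi)-\EE F(\xi)|\le{C_B\over\kappa}\sum_{i=1}^n\alpha_i^3,\qquad
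\var(F(\hat\xi))+\var(F(\xi))\le{C_B\over\kappa^2}\sum_{i=1}^n(\alpha_i^2+\alpha_i^4). $$
\end{lemma}

{\bf Proof of Lemma \ref{lindeberg.lemma}.} Fix $y$ and an index $i$ with $\alpha:=\alpha_i>0$. Let
$\langle\cdot\rangle$ be the average over $v\in H$ with weights proportional to
$\exp[\kappa(y^Tv-f(v))]$. With $W:=\kappa\epsilon_ix_i^Tv/n$ we have
$$ D:=\kappa\bigl(F(y+\epsilon_ix_i/n)-F(y)\bigr)=\log\langle e^W\rangle .$$
For each $v$ the variable $W$ is centered, with $\EE W^2\le\alpha^2$ and
$\EE e^{uW}\le\exp[Bu^2\alpha^2/2]$ for all real $u$. We claim that
\begin{equation}\label{step.equation}
\Bigl|\EE D-\tfrac12\EE\bigl(\langle W^2\rangle-\langle W\rangle^2\bigr)\Bigr|\le C_B\alpha^3,\qquad
\EE D^2\le C_B(\alpha^2+\alpha^4).
\end{equation}
For $\alpha\ge1$ the first bound holds because $0\le\EE D\le B\alpha^2/2$ by Jensen's inequality. For
$\alpha<1$, expand $u\mapsto\log\langle e^{uW}\rangle$ to second order at zero. On $[0,1]$ its third
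derivative is in absolute value at most
$$ 8\langle|W|^3e^{uW}\rangle/\langle e^{uW}\rangle\le8\langle|W|^3e^{|W|}\rangle\langle e^{|W|}\rangle .$$
By the Cauchy-Schwarz and Jensen inequalities, this has expectation at most $C_B\alpha^3$.

For the second bound, the negative part of $D$ is controlled by $D\ge\langle W\rangle$. For the positive
part take $u:=1\vee(1/\alpha)$. Then $\EE e^{uD}\le\EE\langle e^{uW}\rangle\le\exp[Bu^2\alpha^2/2]$, so
$\PP(D>B(\alpha\vee\alpha^2)/2+\alpha x)\le e^{-x}$ for $x>0$. This proves (\ref{step.equation}).

The same bounds hold with $x_i$ replaced by $g_i\sim{\cal N}(0,\Sigma)$, and the second order term in
(\ref{step.equation}) depends only on the covariance. Write $\xi=\sum_i\epsilon_ig_i/n$ and replace the
$x_i$ by the $g_i$ one at a time, conditioning on the other summands. This gives the first claim. The
Efron-Stein inequality $\var(F(\hat\xi))\le\sum_i\EE(F(\hat\xi)-F(\hat\xi-\epsilon_ix_i/n))^2$ and its
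analogue for $\xi$ give the second. \finis

{\bf Proof of Theorem \ref{main.theorem}.} Write $s:=\sigma/\sqrt n$. We start with part (i). By
(\ref{modulus.equation}), replacing $\sigma$ by $\|\epsilon\|_2/\sqrt n$ changes $r$ by $o_\PP(t)$. It also
changes $\EE\psi(\beta^G)$ by $o_\PP(t)$, since the proof of (\ref{modulus.equation}) bounds
$\EE\|h-h'\|_2^2$. Conditioning on $\epsilon$ and doubling $t$, we may thus assume that $\epsilon$ is fixed,
with $\|\epsilon\|_2^2=n\sigma^2$ and $\sum_i\epsilon_i^4={\cal O}(n\sigma^4)$.

Let $\hat\xi$ and $\xi$ be as in Lemma \ref{lindeberg.lemma}. Then $\beta^G$ maximizes $Q(\cdot;\xi)$ and
$\hat\beta$ maximizes the concave function
$$ \hat Q(\beta):=Q(\beta;\hat\xi)-(\beta-\beta^0)^T(\hat\Sigma-\Sigma)(\beta-\beta^0). $$
As is usual in Gaussian comparison arguments (see for instance \citet{CMW2023}), we locate $\hat\beta$ by
comparing maxima over subsets. Choose $\omega\to0$ so slowly that $s/t$ and $tL^6/\sigma$ are
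$o(\omega^m)$ for every fixed $m$.

{\it Step 1: a set of small width.} Let $\delta:=1/(64L)$ and let $\beta^1$ maximize
$Q(\cdot;(1+\delta)\xi)$. By (\ref{modulus.equation}) its root risk $r_1$ satisfies
$r_1\le r+((r_1/2)\vee s)$, so $r_1\le3t$. Put
$$ M:=\EE\max Q(\cdot;\xi),\qquad M_1:=\EE\max Q(\cdot;(1+\delta)\xi). $$
By (\ref{poincare.equation}), both maxima are within ${\cal O}_\PP(st)$ of their means. Define $b$ by
$$ 2\delta\lambda b=M_1-(1+\delta)(M-t^2). $$
Since $Q(\beta;(1+\delta)\xi)\ge(1+\delta)Q(\beta;\xi)+2\delta\lambda\|\beta\|_1$ for all $\beta$, we get
\begin{equation}\label{ell1.equation}
\sup_{\|\beta\|_1\ge b}Q(\beta;\xi)\le M-t^2+{\cal O}_\PP(st).
\end{equation}
Hence $\|\beta^G\|_1<b$ with probability tending to one, and in particular $b>0$ for large $n$. Let $T(u)$
be as in Lemma \ref{sparse.lemma} and $T:=T(3t)$. By (\ref{poincare.equation}),
$\PP(\beta^G\in T(2t))\to1$.

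Evaluating $Q(\cdot;\xi)$ at $\beta^1$ and using Lemma \ref{df.lemma} at noise level $(1+\delta)s$ gives
$$ M_1-M\le2\delta\,\EE\,\xi^T(\beta^1-\beta^0)\le C\delta Lt^2 .$$
Therefore
$$ M+2\lambda b=(M_1-M)/\delta+(1+\delta)t^2/\delta\le CLt^2 .$$
On $T(4t)$ we have $2\xi^T(\beta-\beta^0)\le\max Q(\cdot;\xi)+16t^2+2\lambda b$. Taking expectations, we
find that the width in Lemma \ref{sparse.lemma} satisfies $w\le CLt^2/s$.

{\it Step 2: reduction to sparse vectors.} Apply Lemma \ref{sparse.lemma} with $\zeta:=\omega^2t$ and
$$ k:=\lceil CL^2t^2/(\omega^4s^2)\rceil .$$
For $U\subset T$, let $U^+$ be the set of $\beta'$ that satisfy (\ref{sparse.equation}) for some
$\beta\in U$. Each $\beta\in U$ is the mean of a random element $\beta'$ of $U^+$ obeying
(\ref{sparse.equation}). The mean of $Q(\beta';y)$ equals $Q(\beta;y)$ minus the mean of
$\|\beta'-\beta\|_\Sigma^2$. So for every $y$
\begin{equation}\label{reduce.equation}
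\sup_UQ(\cdot;y)\le\sup_{U^+}Q(\cdot;y)+\omega^4t^2 .
\end{equation}
If $\beta''$ is an independent copy of $\beta'$, then $(\beta-\beta^0)^T(\hat\Sigma-\Sigma)(\beta-\beta^0)$
is the mean of $(\beta'-\beta^0)^T(\hat\Sigma-\Sigma)(\beta''-\beta^0)$. The two vectors in this bilinear
form lie in a common space $V_S$ with $|S|\le2k+2$ and have norm at most $4t$. Moreover
$\sqrt{kL/n}={\cal O}(L^{3/2}t/(\omega^2\sigma))=o(\omega^4)$. By polarization and
(\ref{covariance.equation}),
\begin{equation}\label{quadratic.equation}
\sup_{\beta\in T}\bigl|(\beta-\beta^0)^T(\hat\Sigma-\Sigma)(\beta-\beta^0)\bigr|=o_\PP(\omega^4t^2).
\end{equation}

{\it Step 3: exchanging $\hat\xi$ and $\xi$.} Let $U\subset T$ be non-empty and non-random. We show that
there is a number $m_U$ such that
\begin{equation}\label{exchange.equation}
\sup_{U^+}Q(\cdot;y)=m_U+{\cal O}_\PP(\omega^4t^2)\quad\mbox{both for }y=\hat\xi\mbox{ and for }y=\xi .
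\end{equation}
In each $V_S$ with $|S|=(k+1)\wedge p$ take a net of mesh $\omega^6t/L^2$ in the ball
$\{\|v\|_\Sigma\le4t\}$. The logarithm of the total number of net points can be taken to be
${\cal O}(kL/\omega)$. For $\beta\in U^+$ choose such a $V_S$ containing $\beta-\beta^0$, and a nearest
point $\pi(\beta)$ to $\beta-\beta^0$ in its net. Let $H:=\pi(U^+)$ and
$$ f(v):=\inf\bigl\{\|\beta-\beta^0\|_\Sigma^2/2+\lambda\|\beta\|_1:\ \beta\in U^+,\ \pi(\beta)=v\bigr\} .$$
Both choices of $y$ satisfy $\EE\exp[y^Tv]\le\exp[Bs^2\|v\|_\Sigma^2/2]$. A union bound over $1/2$-nets
therefore shows that
$$ \sup\{|y^Tv|:\ v\in{\cal V}_{k+1},\ \|v\|_\Sigma\le1\}={\cal O}_\PP(s\sqrt{kL})
={\cal O}_\PP(L^{3/2}t/\omega^2). $$
Consequently
$$ \sup_{U^+}Q(\cdot;y)=2\max_{v\in H}\bigl(y^Tv-f(v)\bigr)+{\cal O}_\PP(\omega^4t^2). $$
Take $\kappa:=kL/(\omega^5t^2)$. The last maximum differs from $F(y)$ by at most
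$\log|H|/\kappa={\cal O}(\omega^4t^2)$. We have $\alpha_i=\bar\alpha|\epsilon_i|/\sigma$, where
$$ \bar\alpha:=4\kappa t\sigma/n={\cal O}\bigl(L^3t/(\omega^9\sigma)\bigr)=o(1). $$
By Lemma \ref{lindeberg.lemma},
$$ |\EE F(\hat\xi)-\EE F(\xi)|={\cal O}(n\bar\alpha^3/\kappa)={\cal O}(t\sigma\bar\alpha^2)
={\cal O}\bigl(t^3L^6/(\omega^{18}\sigma)\bigr)=o(\omega^4t^2), $$
and both variances are ${\cal O}(n\bar\alpha^2/\kappa^2)={\cal O}(s^2t^2)$. So
(\ref{exchange.equation}) holds with $m_U:=2\EE F(\xi)$.

{\it Step 4: locating $\hat\beta$.} Let $U_0:=T(2t)$. Let $U_1$ be the set of $\beta\in T$ for which
$$ |\psi(\beta)-\EE\psi(\beta^G)|\ge\omega t\quad\mbox{or}\quad\|\beta-\beta^0\|_\Sigma=3t
\quad\mbox{or}\quad\|\beta\|_1=b .$$
By Step 1 and (\ref{reduce.equation}), $\sup_{U_0^+}Q(\cdot;\xi)\ge M-{\cal O}_\PP(\omega^4t^2)$. As
$U_0^+\subset T$, we conclude from (\ref{exchange.equation}) and (\ref{quadratic.equation}) that
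$$ \max_T\hat Q\ge M-{\cal O}_\PP(\omega^4t^2). $$
By (\ref{poincare.equation}), every $\beta'\in U_1^+$ has $\|\beta'\|_1=b$ or
$\|\beta'-\beta^G\|_\Sigma\ge(\omega-\omega^2)t-{\cal O}_\PP(s)$, where the last term does not depend on
$\beta'$. So (\ref{concave.equation}) and (\ref{ell1.equation}) give
$\sup_{U_1^+}Q(\cdot;\xi)\le M-\omega^2t^2/2$ with probability tending to one. By
(\ref{exchange.equation}), (\ref{reduce.equation}) and (\ref{quadratic.equation}), with probability tending
to one
$$ \sup_{U_1}\hat Q\le M-\omega^2t^2/3<\max_T\hat Q .$$

Assume this event occurs. The set $T$ is compact and convex, and its boundary lies in $U_1$. If
$\hat\beta$ were outside $T$, the segment joining it to a maximizer over $T$ would meet $U_1$. By concavity
$\hat Q\ge\max_T\hat Q$ along this segment, which is a contradiction. So $\hat\beta\in T\setminus U_1$, and
$|\psi(\hat\beta)-\EE\psi(\beta^G)|<\omega t$. For $\psi=\|\cdot-\beta^0\|_\Sigma$ we have
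$\EE\psi(\beta^G)=r+{\cal O}(s)$ by (\ref{poincare.equation}). The claim for $\|\cdot\|_{\hat\Sigma}$ then
follows from (\ref{quadratic.equation}). This proves (i).

For (ii) it remains to consider $r>t$. Choose $u$ in Lemma \ref{path.lemma} such that the root risk of the
modified problem equals $t$. By (i), the Lasso for the modified problem, with the same $X$ and $\epsilon$,
has error $t+o_\PP(t)$ in the norm $\|\cdot\|_{\hat\Sigma}$. By Lemma \ref{path.lemma}, applied to
$X/\sqrt n$ and $\epsilon/\sqrt n$, the error in the original problem is at least as large. \finis

{\bf Proof of Corollary \ref{lower.corollary}.} By Theorem \ref{noise.theorem}, $t:=r_*/(5\sqrt L)$ is at
most $r$. Now apply Theorem \ref{main.theorem}(ii). For the examples, take $\Sigma$ and $\beta^0$ from
Theorem \ref{gauss-example.theorem} at noise level $\sigma/\sqrt n$, with sample size $n=p$. By Lemma
\ref{regimes.lemma}(a), $r_*^2\asymp\sigma^2/\sqrt{pL}$. Apply Theorem \ref{main.theorem}(i) with
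$t^2=C_A\sigma^2/\sqrt{pL^3}$. \finis

{\bf Proof of Corollary \ref{bias.corollary}.} Let $s:=\sigma/\sqrt n$. Theorem 2.1 in \citet{vdG2017}
states, after rescaling, that if $\max_j\Sigma_{j,j}\le1$ and $\eta\lambda>s\sqrt{2\log(2p/\alpha)}$ with
$\eta<1$, then with probability at least $1-\alpha-\alpha_1$
$$ \|\beta^G-\beta^*\|_\Sigma\le{s\sqrt{\Lambda_{\max}(\Sigma)}\over(1-\eta)\lambda}\,r_*
+s\sqrt{2\log(1/\alpha_1)} .$$
Take $\alpha=\alpha_1=1/8$ and $\eta=3/4$. The right-hand side is $o(r_*)$, so (\ref{poincare.equation})
gives $\EE\|\beta^G-\beta^*\|_\Sigma^2=o(r_*^2)$. In particular $r\le2r_*$ for large $n$. Apply Theorem
\ref{main.theorem}(i) with $t=2r_*$ and $\psi=\|\cdot-\beta^*\|_\Sigma$. \finis

\end{document}
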